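# How far $V$-fold penalization can be improved: the exact minimax remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** $V$-fold penalization satisfies an oracle inequality whose leading constant tends to one. We find the best possible remainder in such an inequality, including its constant.

The setting is heteroscedastic histogram regression with bounded responses, a noise level bounded from below and lower regular partitions. There are at most $M=n^\alpha$ models, and the best one has a risk of at most about $\bar\sigma^2D/n$. Here $D=n^\rho$ with $0<\rho<2/3$, and $\bar\sigma^2$ bounds the conditional mean squared residuals of the good models. As $n\to\infty$, and then as the lower regularity constant tends to zero, the minimax expected regret of model selection is equivalent to $\bar\sigma^2\sqrt{8D\ln M}/n$. For rules that see the responses only through the fits of one $V$-fold partition, with $V$ fixed, it is multiplied by exactly $\sqrt{(V+1)/(V-1)}$.

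Minimizing a $V$-fold penalized criterion loses a factor at least $\sqrt2$ against the unrestricted minimax regret, for every fixed $V$ and overpenalization factor. The optimum for $V$ folds is attained by drawing the model at a random temperature, whose range is tuned with $D$ and $\bar\sigma$.

## 1. Introduction

Model selection procedures are commonly compared through oracle inequalities such as

$$
\mathbb E\,\ell(s,\hat s_{\hat m})\le(1+\epsilon_n)\,\mathbb E\inf_{m\in\mathcal M_n}\ell(s,\hat s_m)+O(n^{-2}), \tag{1}
$$

where $\ell$ is the excess loss. Arlot [1] showed that $V$-fold cross-validation (VFCV) with a fixed $V$ does not always achieve $\epsilon_n\to0$. He introduced $V$-fold penalization (penVF), which contains Burman's correction [6], and proved that it does achieve it for histograms under heteroscedastic noise. This was later extended to other weights [2], other models [16] and density estimation [3]. All these procedures are optimal at first order, so any further improvement must concern the size of $\epsilon_n$.

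Much less is known at that level. Arlot and Lerasle [3] computed variances of $V$-fold criteria, which behave like $1+4/(V-1)$, and related them to the selected model by a heuristic argument. Maillard [14] described the local behaviour of cross-validation for trigonometric series. The lower bounds of Nachum, Urbanke and Weinberger [15] concern cross-validation as an estimator of the risk. In the Gaussian model with known variance, upper bounds on the remainder of unbiased risk minimization are given in [4, 8].

Lower bounds valid for all selection rules are known for bandwidth choice [10] and for selection among fixed functions ([11] and [17, Thm. 2.1]). The latter give the order $\sigma\sqrt{\ln M/n}$, without a matching constant. To our knowledge, the minimax constant has not been determined for least-squares estimators fitted on the selection data, nor has the cost of using only $V$ folds.

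We determine both in the histogram framework of [1], for polynomial collections and an oracle dimension at most $n^\rho$ with $\rho<2/3$. Sect. 2 gives the lower bounds (Thm. 1). They already hold for problems in which every model has a negligible bias. We also show that minimizing a $V$-fold criterion falls short of the unrestricted bound (Prop. 1).

Sect. 3 gives a randomized algorithm with the computational cost of penVF (Thm. 2). Its regret matches the lower bound in the limit of a small lower regularity constant. The scope of the results is discussed in Sect. 4. Two probabilistic tools are recalled in App. A, and the proofs are in App. B.

## 2. Limits of $V$-fold model selection

### 2.1. The histogram regression framework

We observe i.i.d. pairs $\xi_i=(X_i,Y_i)$, $1\le i\le n$, with law $P$ and empirical measure $P_n$. Write $s(x)$ and $\sigma^2(x)$ for the conditional mean and variance of $Y$. The contrast is $\gamma(t,(x,y))=(t(x)-y)^2$ and the excess loss is $\ell(s,t)=\|t-s\|^2_{L^2(P)}$.

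A model $m\in\mathcal M_n$ consists of the functions that are constant on the $D_m$ cells of a partition $(I_\lambda)_{\lambda\in\Lambda_m}$. Let $s_m$ be the projection of $s$ on it and $\hat s_m$ the least-squares estimator. Set

$$
p_\lambda=P(X\in I_\lambda),\qquad \sigma_\lambda^2=\operatorname{Var}(Y\mid X\in I_\lambda),\qquad r_m=n\,\ell(s,s_m)+\sum_{\lambda\in\Lambda_m}\sigma_\lambda^2 .
$$

Thus $r_m/n$ is the usual sum of a bias and a variance term.

Fix constants $0<\sigma_{\min}<\bar\sigma\le A/2$, $\alpha>0$ and $0<\rho<2/3$, and put $M=n^\alpha$, $D=n^\rho$. For $c\in(0,1]$, let $\mathcal P_n(c)$ be the class of problems $(\mathcal M_n,P)$ that satisfy:

- **(Ab)** $|Y|\le A$ a.s.
- **(An)** $\sigma(X)\ge\sigma_{\min}$ a.s.
- **(Ar)** $D_m\min_{\lambda\in\Lambda_m}p_\lambda\ge c$ for every $m$.
- **(P1)** $\operatorname{Card}\mathcal M_n\le M$.
- **(Ao)** $r_\star:=\min_m r_m\le\bar\sigma^2D$.
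- **(Av)** $\mathbb E[(Y-s_m(X))^2\mid X]\le\bar\sigma^2$ a.s., for every $m$ with $r_m\le2\bar\sigma^2D$.

The first four assumptions come from [1]. The last two fix the scale of the problem, which is needed to speak of an exact constant.

When a cell contains no observation, we set $\ell(s,\hat s_m)=4A^2$. The *regret* of a selection rule is

$$
\operatorname{Reg}(\hat m)=\mathbb E\,\ell(s,\hat s_{\hat m})-\mathbb E\inf_{m\in\mathcal M_n}\ell(s,\hat s_m).
$$

Rules may be randomized, and may use $\mathcal M_n$ and all the constants above.

### 2.2. $V$-fold rules

Fix $V\ge2$ and a deterministic partition of $\{1,\dots,n\}$ into folds $B_1,\dots,B_V$ with $|\operatorname{Card}B_j-n/V|<1$. A superscript $(-j)$ means that fold $j$ is left out. For $C\ge0$, the $V$-fold penalty of [1, Algorithm 1] is

$$
\operatorname{pen}_C(m)=\frac CV\sum_{j=1}^V\big(P_n-P_n^{(-j)}\big)\gamma\big(\hat s_m^{(-j)}\big).
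$$

The procedure penVF minimizes $\operatorname{crit}_C(m)=P_n\gamma(\hat s_m)+\operatorname{pen}_C(m)$. The ratio $C/(V-1)$ is its overpenalization factor.

We call $\hat m$ a **$V$-fold rule** if it uses the responses only through the sums

$$
\sum_{i\in B_j,\;X_i\in I_\lambda}Y_i,\qquad 1\le j\le V,\quad\lambda\in\Lambda_m,\quad m\in\mathcal M_n .
$$

It may use the $X_i$ freely. Knowing these sums amounts to knowing all the fits $\hat s_m^{(-j)}$, whenever these are defined.

The sums determine the empirical risks, the $V$-fold penalties and the VFCV criterion, up to additive terms that do not depend on $m$. Hence VFCV and penVF are $V$-fold rules, even when $C$ is tuned from the fits. By convention, every selection rule is an $\infty$-fold rule.

### 2.3. Lower bounds

Define

$$
\psi_n=\frac{\bar\sigma^2\sqrt{8D\ln M}}{n},\qquad \kappa_V=\sqrt{\frac{V+1}{V-1}},\qquad\kappa_\infty=1 .
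$$

**Theorem 1.** *Let $V\in\{2,3,\dots\}\cup\{\infty\}$ and $\eta>0$. There exist $c>0$ and, for all large $n$, a collection $\mathcal M_n$ of partitions of $[0,1)$ into intervals with the following property. For every $V$-fold rule $\hat m$ there is a law $P$, with $X$ uniform and $(\mathcal M_n,P)\in\mathcal P_n(c)$, such that*

$$
\operatorname{Reg}(\hat m)\ge(1-\eta)\,\kappa_V\,\psi_n .
$$

*In these problems, every model satisfies $D\le D_m\le2D$ and $\sigma_{\min}^2D^{1/4}\le n\,\ell(s,s_m)\le\bar\sigma^2D^{3/4}$.*

Three comments relate this result to [1].

- By Lemma 5 below, the expected oracle loss is at most $(1+o(1))\bar\sigma^2D/n$. So (1) can hold uniformly over these problems only if
$$
\epsilon_n\ge(1-\eta-o(1))\,\kappa_V\sqrt{8\ln M/D}.
$$
- The polynomial bias assumption (Ap) of [1] holds, with exponents $1/\rho-1/4$ and $1/\rho-3/4$. For $\rho=1/2$, the richness assumption (P2) holds too. The problems then satisfy every condition on the data and the models in [1, Thm. 2], with constants independent of $n$.
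- The case $V=\infty$ covers leave-one-out and the bootstrap. It also covers the stratified version of penVF, whose folds change with the model [1, Algorithm 2].

The mechanism of the proof is as follows. We put a weak random signal on many disjoint regions. On each region, the noise and the size of the signal are governed by two independent $\chi^2$ variables. The data reveal their ratio, while the loss depends on their sum, which is independent of the ratio. So the observed fluctuations say nothing about the losses. We then hide some better regions, each with slightly more signal and, if $V<\infty$, slightly less noise.

The same construction limits the rules that minimize a criterion.

**Proposition 1.** *Fix $2\le V<\infty$, $C\ge0$ and $\eta>0$, and let $\hat m$ minimize $\operatorname{crit}_C$. There is $c>0$ such that, for all large $n$,*

$$
\sup_{\mathcal P_n(c)}\operatorname{Reg}(\hat m)\ge(1-\eta)\sqrt2\,\psi_n .
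$$

*The same bound holds for any penalty that depends on $m$ only through $D_m$, such as Mallows' $C_p$.*

## 3. An optimal $V$-fold algorithm

### 3.1. Definition

We keep the criterion of penVF and change only its last step.

**Algorithm 1 (penVF at a random temperature).** Fix $C_T>0$ and put

$$
\bar\beta=\frac{C_T}{\kappa_V\bar\sigma^2}\sqrt{\frac{\ln M}{2D}} .
$$

1. Discard the models with $D_m>n^{2/3}$, and compute $\operatorname{crit}_{V-1}$ for the others. If one of the required fits is undefined, return an arbitrary model.
2. Draw $\beta$ uniformly in $[\bar\beta/\ln n,\ \bar\beta]$, independently of the data.
3. Draw $\hat m$ among the remaining models, with probabilities proportional to $\exp(-\beta n\operatorname{crit}_{V-1}(m))$.

This is a $V$-fold rule, and it returns a single model.

The use of Gaussian integration by parts to study exponential weights of unbiased risk estimates is due to Leung and Barron [13], who average the estimators. Mixing over temperatures is close in spirit to Catoni's progressive mixtures [7].

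### 3.2. Oracle inequality and minimax optimality

**Theorem 2.** *For every fixed $2\le V<\infty$, $c\in(0,1]$ and $C_T>0$, Algorithm 1 satisfies*

$$
\limsup_{n\to\infty}\ \sup_{\mathcal P_n(c)}\frac{\operatorname{Reg}(\hat m)}{\psi_n}\le\frac{C_T+C_T^{-1}}2\,\kappa_V .
$$

Let $\mathcal R_n(V,c)$ be the infimum of $\sup_{\mathcal P_n(c)}\operatorname{Reg}$ over $V$-fold rules. Taking $C_T=1$, the two theorems give

$$
\lim_{c\to0}\liminf_{n\to\infty}\frac{\mathcal R_n(V,c)}{\psi_n}=\lim_{c\to0}\limsup_{n\to\infty}\frac{\mathcal R_n(V,c)}{\psi_n}=\kappa_V,\qquad 2\le V\le\infty . \tag{2}
$$

For $V=\infty$, the upper bound follows from $\mathcal R_n(\infty,c)\le\mathcal R_n(V,c)$ and $\inf_V\kappa_V=1$.

Since $\kappa_V<\sqrt2$ for $V\ge4$, four folds suffice for Algorithm 1 to have a smaller worst-case constant than every procedure of Prop. 1.

## 4. Discussion

### 4.1. The choice of $V$

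By (2), the cost of $V$ folds is $\kappa_2\approx1.73$, $\kappa_5\approx1.22$ and $\kappa_{10}\approx1.11$. No way of choosing the overpenalization factor from the $V$-fold fits can reduce it.

These numbers can be read as sample sizes. Suppose that $M$ fixed predictors of excess loss $R=\bar\sigma^2D/n$ are compared on $n'$ fresh observations. The leading term of the usual Bernstein bound on the regret is $\bar\sigma\sqrt{8R\ln M/n'}$, which equals $\kappa_V\psi_n$ for $n'=n(V-1)/(V+1)$. In this sense, the best reuse of the data is worth a new sample of size $n$, and two folds are worth one of size $n/3$.

### 4.2. The role of heteroscedasticity

For $V=\infty$, the lower bound is proved with responses of constant absolute value, so that the noise level is essentially known. By (2), allowing an unknown noise level does not increase the minimax constant. For finite $V$, our construction obtains the factor $\kappa_V$ from variations of the noise variance of order only $\sqrt{\ln n/D}$.

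### 4.3. Scope of the results

The results are asymptotic and concern the worst case over collections. They do not imply that randomization helps on a given problem, and the lower bounds do not apply to averages of estimators.

Theorem 2 is a bound in expectation. Algorithm 1 uses $D$ and $\bar\sigma$, although misjudging $\bar\beta$ by a factor 2 increases the bound by only 25%. We leave open a tuning-free version, the exact constant for a fixed $c$, and the range $\rho\ge2/3$.

## Appendix A. Probabilistic tools

Besides the inequalities of Hoeffding, Bernstein and Pinsker, we use two published results.

**Lemma 2** ([5, Thm. 1.1 and Cor. 1.2]). *The Kullback–Leibler divergence of the standardized sum of $N$ i.i.d. uniform variables from $\mathcal N(0,1)$ is $O(N^{-2})$.*

**Lemma 3** (Talagrand's inequality; see [12]). *Let $\zeta_j$ be independent centered elements of a separable Hilbert space. Assume that $\|\zeta_j\|\le b$ and that $\sum_j\mathbb E\langle f,\zeta_j\rangle^2\le v\|f\|^2$ for all $f$. Let $Z=\|\sum_j\zeta_j\|$. For an absolute constant $L$ and all $x>0$,*

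$$
\mathbb P\Big(|Z-\mathbb EZ|>L\sqrt{(v+b\,\mathbb EZ)x}+Lbx\Big)\le2e^{-x}.
$$

## Appendix B. Proofs

### B.1. Notations and three lemmas

The letter $L$ denotes constants that depend only on the fixed parameters. An event is *very likely* if its complement has probability $O(n^{-q})$ for every $q$. We write $Z\prec a$, or $Z=O_\prec(a)$, if $|Z|\le n^\epsilon a$ very likely for every $\epsilon>0$.

These statements are uniform in the problem and in all indices, so they survive maxima over polynomially many indices. The variables whose expectations we take have polynomially bounded second moments. Complements of very likely events can therefore be ignored, and $Z\prec a$ gives $\mathbb E|Z|\prec a$.

Put $\delta=\min(\rho,2-3\rho)/40$, so that

$$
1+D^2/n\le2n^{-20\delta}\sqrt D,\qquad D^{3/8}\le n^{-5\delta}\sqrt D .
$$

A term is *negligible* if it is $O_\prec(n^{-\delta}\sqrt D)$.

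For a model $m$, let $e_m(x,y)=y-s_m(x)$. Let $N_{\lambda j}$ be the number of $i\in B_j$ with $X_i\in I_\lambda$, and $S_{\lambda j}$ the sum of the corresponding $e_m(\xi_i)$. Their totals over $j$ are $N_\lambda$ and $S_\lambda$. Define $u_\lambda,z_\lambda\in\mathbb R^V$ and $\bar e_{\lambda j}$ by

$$
u_{\lambda j}=\frac{N_{\lambda j}}{np_\lambda/V}-1,\qquad z_{\lambda j}=\frac{S_{\lambda j}}{\sqrt{np_\lambda/V}},\qquad \bar e_{\lambda j}=\frac{S_\lambda-S_{\lambda j}}{N_\lambda-N_{\lambda j}} .
$$

Cell $\lambda$ contributes to $n\ell(s,\hat s_m)-n\ell(s,s_m)$, to $nP_n(\gamma(s_m)-\gamma(\hat s_m))$ and to $n\operatorname{pen}_{V-1}(m)$ the respective amounts

$$
\frac{np_\lambda S_\lambda^2}{N_\lambda^2},\qquad\frac{S_\lambda^2}{N_\lambda},\qquad\frac{V-1}V\sum_j\Big[N_\lambda\bar e_{\lambda j}^2-2S_\lambda\bar e_{\lambda j}+\frac V{V-1}(N_\lambda-N_{\lambda j})\bar e_{\lambda j}^2\Big]. \tag{3}
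$$

In the third expression we replaced $n/(n-\operatorname{Card}B_j)$ by $V/(V-1)$. This costs $O(1)$ over any set of cells, and it makes the terms $\gamma(s_m,\xi_i)$ cancel.

Each expression in (3) has the form $z_\lambda^\top H(u_\lambda)z_\lambda$, for a matrix function $H$ that is smooth near $0$ and depends only on $V$. At $u=0$ the three quadratic forms are

$$
\frac{(\sum_jz_j)^2}V,\qquad\frac{(\sum_jz_j)^2}V,\qquad\frac2{V-1}\Big[\sum_jz_j^2-\frac{(\sum_jz_j)^2}V\Big]. \tag{4}
$$

**Lemma 4.** *Assume (Ab), (Ar) and $D_m\le n^{2/3}$. Let $\Lambda\subset\Lambda_m$, and let $H$ be a fixed matrix function of class $C^2$ near $0$. Then*

$$
\sum_{\lambda\in\Lambda}z_\lambda^\top H(u_\lambda)z_\lambda=\sum_{\lambda\in\Lambda}z_\lambda^\top H(0)z_\lambda+O_\prec\Big(1+\frac{D_m^2}n\Big)=\operatorname{tr}H(0)\sum_{\lambda\in\Lambda}\sigma_\lambda^2+O_\prec\big(\sqrt{D_m}\big).
$$

Let $\omega_{ii'}=1$ if $i$ and $i'$ are in the same fold, and $\omega_{ii'}=-1/(V-1)$ otherwise. Define

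$$
\Psi_m(\xi,\xi')=e_m(\xi)e_m(\xi')\sum_{\lambda}\frac{\mathbf 1_{x,x'\in I_\lambda}}{np_\lambda},\qquad G_m=n(P_n-P)\big(\gamma(s_m)-\gamma(s)\big),
$$

$$
Q_m=\sum_{i\ne i'}\Psi_m(\xi_i,\xi_{i'}),\qquad W_m=\sum_{i\ne i'}\omega_{ii'}\Psi_m(\xi_i,\xi_{i'}).
$$

The kernel $\Psi_m$ is centered in each of its arguments.

**Lemma 5.** *Assume (Ab), (An), (Ar) and $D_m\le n^{2/3}$. Then $G_m,Q_m,W_m\prec\sqrt{r_m}$, and*

$$
\begin{aligned}
n\,\ell(s,\hat s_m)&=r_m+Q_m+O_\prec(1+D_m^2/n),\\
n\big(\operatorname{crit}_{V-1}(m)-P_n\gamma(s)\big)&=r_m+G_m-Q_m+2W_m+O_\prec(1+D_m^2/n).
\end{aligned}
$$

For $\mathcal M'\subset\mathcal M_n$ and $y\in\mathbb R^{\mathcal M'}$, let $\Phi_\beta(y)=\beta^{-1}\ln\sum_me^{\beta y_m}$. Its gradient $w_\beta(y)$ is the vector of exponential weights. Let $(\tilde G,\tilde Q,\tilde W)$ be a centered Gaussian vector with the same covariance as $(G,Q,W)$.

**Lemma 6.** *Consider a problem in $\mathcal P_n(c)$, and assume $r_m\le2\bar\sigma^2D$ on $\mathcal M'$. Uniformly in $y$, $|a_1|,|a_2|,|a_3|\le2$ and $0<\beta\le(\ln n)^2/\sqrt D$,*

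$$
\mathbb E\,\Phi_\beta(y+a_1G+a_2Q+a_3W)-\mathbb E\,\Phi_\beta(y+a_1\tilde G+a_2\tilde Q+a_3\tilde W)\prec D^{1/4}.
$$

These lemmas are proved in Sect. B.5 and B.6.

### B.2. Proof of Thm. 1

**Step 1: the models.** Fix an integer $K\ge2$, to be chosen later. Put

$$
k=\Big\lfloor\frac{\ln M}{\ln K}\Big\rfloor,\qquad d=\Big\lceil\frac Dk\Big\rceil,\qquad\mu=\frac n{kKd},\qquad t=\frac{\ln n}{\sqrt d}.
$$

Cut $[0,1)$ into $k$ equal *zones*, each zone $b$ into $K$ equal *regions* $R=(b,l)$, and each region into $d$ equal *bins* $I$. With $X$ uniform, a bin contains $\mu\asymp n/D$ observations on average.

A model is a vector $m\in\{1,\dots,K\}^k$. In zone $b$, it splits region $(b,m_b)$ into its bins and keeps every other region as one cell. There are $K^k\le M$ models, all of dimension $k(d+K-1)\sim D$. Assumption (Ar) holds with $c=1/K$.

**Step 2: the distributions.** We work at unit scale. At the end, $Y$ is multiplied by a constant $\sigma_0\in(\sigma_{\min},\bar\sigma)$.

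Consider random hyperparameters $J\in\{1,\dots,K\}^k$ and $(\tau_R,v_R)_R$, to be specified in Step 5. For now we require that $1-t\le v_R\le1$, that $v_R=1$ if $V=\infty$, and that $t/2\le\tau_R\le2t$ very likely.

Given the hyperparameters, draw independent $\theta_I\sim\mathcal N(0,\tau_R/\mu)$ for $I\subset R$, and let $s=\theta_I$ on $I$. Given $X\in I\subset R$:

- if $V<\infty$, then $Y=\theta_I+\sqrt{v_R}\,\varepsilon$ with $\varepsilon$ uniform on $[-\sqrt3,\sqrt3]$;
- if $V=\infty$, then $Y\in\{-1,1\}$ has mean $\theta_I$.

An unsplit region contributes $\tau_R\chi^2_{d-1}$ to $n\ell(s,s_m)$. Hence, very likely,

$$
\max_I|\theta_I|\le\mu^{-1/2}\qquad\text{and}\qquad D^{1/4}\le n\ell(s,s_m)\le D^{3/4}\quad\text{for all }m. \tag{5}
$$

If (5) fails, we replace $\theta$ by a fixed vector for which it holds.

Under (5), we have $|Y|\le2$ and $r_m=(1+o(1))D$. Moreover $\sigma^2(X)$ and $\mathbb E[(Y-s_m(X))^2\mid X]$ are both $1+o(1)$. After rescaling, the problem therefore lies in $\mathcal P_n(1/K)$ and has the additional properties stated in the theorem.

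**Step 3: the losses.** Let $\bar Y_I$ and $\bar Y_R$ be the mean responses in a bin and in a region. Up to a term that does not depend on $m$, $n\ell(s,\hat s_m)$ equals $\sum_b\Delta_{(b,m_b)}$, where

$$
\Delta_R=\mu\sum_{I\subset R}(\bar Y_I-\theta_I)^2-\mu\sum_{I\subset R}(\bar Y_R-\theta_I)^2 .
$$

Comparing $\hat m$ with the model $J$ and averaging over the prior gives

$$
\sup_P n\operatorname{Reg}(\hat m)\ge\sum_{b=1}^k\mathbb E\big[\Delta_{(b,\hat m_b)}-\Delta_{(b,J_b)}\big]-o(1). \tag{6}
$$

The second term of $\Delta_R$ is $\tau_R\chi^2_{d-1}+O_\prec(1)=d\tau_R+O_\prec(1)$. By Lemma 4 and (4), the first term is $\sum_{I\subset R}S_I^2/N_I$ up to a negligible error, and this sum is $d+O_\prec(\sqrt D)$. (If $V=\infty$, apply the lemma with two arbitrary folds.)

Put $y_I=\sqrt{N_I}\,\bar Y_I$ and $F_R=\sum_{I\subset R}y_I^2$. Then

$$
F_R=\sum_{I\subset R}\frac{S_I^2}{N_I}+2\sum_{I\subset R}\theta_IS_I+\sum_{I\subset R}N_I\theta_I^2 .
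$$

The last sum is $d\tau_R+O_\prec(1+\sqrt{D/\mu})$, since $N_I/\mu-1\prec\mu^{-1/2}$. The middle one is $O_\prec(D^{1/4})$ by Hoeffding's inequality. Thus

$$
\Delta_R=F_R-2d\tau_R+\text{a negligible term},\qquad F_R-2d\tau_R-d\prec\sqrt D. \tag{7}
$$

**Step 4: reduction to $\chi^2$ variables.** For $V<\infty$, define the between-fold sum of squares

$$
F'_R=\sum_{I\subset R}\Big(\sum_j\frac{S_{Ij}^2}{N_{Ij}}-\frac{S_I^2}{N_I}\Big).
$$

It is observable, because it does not depend on the centering $\theta_I$. For $V=\infty$, all terms involving $F'_R$ or $\chi''_R$ below are omitted.

We claim that each expectation in (6) changes by $o(\sqrt d)$, uniformly in the rule, if we assume that

$$
\Delta_R=F_R-2d\tau_R,\qquad F_R=(v_R+\tau_R)\chi_R,\qquad F'_R=v_R\chi''_R, \tag{8}
$$

and that $\hat m$ is a randomized function of $(F_R,F'_R)_R$. Here the $\chi_R\sim\chi^2_d$ and $\chi''_R\sim\chi^2_{(V-1)d}$ are independent of each other and of the hyperparameters.

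By (7), we may replace $\Delta_R-d$ with $F_R-2d\tau_R-d$, truncated at $\pm n^{\delta/2}\sqrt D$. Changes of law of size $O(n^{-\delta})$ in total variation then cost $o(\sqrt d)$. We condition on the parameters and on the design. Very likely, $N_{Ij}\ge\mu/(2V)$ and $|N_I/\mu-1|\le\ln n/\sqrt\mu$ for all $I,j$.

*Case $V<\infty$.* The rule uses $O(D)$ independent sums of shifted uniform variables. Replace them by Gaussian variables with the same means and variances. By Lemma 2 and Pinsker's inequality, this costs $O(\sqrt D/\mu)=O(n^{-20\delta})$ in total variation.

In each bin, divide the $V$ sums by $\sqrt{N_{Ij}}$. An orthogonal map that depends only on the design turns them into $y_I\sim\mathcal N(\sqrt{N_I}\theta_I,v_R)$ and $V-1$ independent $\mathcal N(0,v_R)$ contrasts. The squared contrasts of region $R$ add up to $F'_R$.

*Case $V=\infty$.* The bin sums $N_I\bar Y_I$ are sufficient and determine the estimators. So we may assume that the rule uses the responses only through them.

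Let $N=N_I$ and $x\in N+2\mathbb Z$ with $|x|\le\sqrt N\ln n$. By Stirling's formula and (5), the probability that $N\bar Y_I=x$ is

$$
\sqrt{\frac2{\pi N}}\exp\Big(-\frac{(x-N\theta_I)^2}{2N}\Big)\Big(1+O\Big(\frac{\ln^4n}N\Big)\Big).
$$

The same formula holds for the mass of $[x-1,x+1]$ under $\mathcal N(N\theta_I,N)$. The squared Hellinger distance between the bin sum and this Gaussian variable, rounded to $N+2\mathbb Z$, is thus $O(\ln^8n/\mu^2)$. Replacing all bin sums by rounded Gaussians costs $O(n^{-\delta})$ in total variation.

Given the rounded values, the rounding errors are independent and bounded by 1, and their means are $O_\prec(\mu^{-1/2})$. Removing the rounding therefore changes $F_R$ by $O_\prec(d/\mu+\sqrt{d/\mu})$, which is negligible. The rule is then a function of the design and of variables $y_I\sim\mathcal N(\sqrt{N_I}\theta_I,1)$.

*Both cases.* Integrating out $\theta$ gives independent $y_I\sim\mathcal N(0,v_R+\tau_RN_I/\mu)$. Replacing these variances by $v_R+\tau_R$ costs a total divergence $O(Dt^2\ln^2n/\mu)=O(\ln^5n/\mu)$. The design, and the directions of the Gaussian vectors of each region, are now independent of everything else. They only act as a randomization, and the claim follows.

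**Step 5: the prior.** Let the $J_b$ be independent and uniform. Call the region $(b,J_b)$ *marked*. For a constant $h>0$, put

$$
h_1=\frac h{\sqrt d},\qquad h_2=\frac h{(V-1)\sqrt d},\qquad
(a_R,v_R)=\begin{cases}\big((1+t)e^{h_1},\,e^{-h_2}\big)&\text{if $R$ is marked,}\\ (1+t,\,1)&\text{otherwise.}\end{cases}
$$

Draw independent $\chi'_R\sim\chi^2_d$ and let $\tau_R=(a_Rd/\chi'_R-v_R)_+$. The requirements of Step 2 hold. The positive part is very likely inactive, so we may take

$$
F_R=a_R\,d\,\frac{\chi_R}{\chi'_R},\qquad\Delta_R=a_Rd\,\frac{\chi_R-2d}{\chi'_R}+2dv_R .
$$

Expand around $\chi_R=\chi'_R=d$, using $\chi_R-d,\ \chi'_R-d\prec\sqrt d$. This gives

$$
\Delta_R=d(1-t)+(\chi_R+\chi'_R-2d)-\kappa_V^2h\sqrt d\;\mathbf 1_{R\text{ marked}}+O_\prec(1),
$$

because $d(h_1+2h_2)=\kappa_V^2h\sqrt d$.

The sum of two independent $\chi^2$ variables is independent of their ratio. Hence the centered variables $\chi_R+\chi'_R-2d$ are independent of $(J,\hat m)$, and

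$$
\mathbb E\big[\Delta_{(b,\hat m_b)}-\Delta_{(b,J_b)}\big]=\kappa_V^2h\sqrt d\;\mathbb P(\hat m_b\ne J_b)+o(\sqrt d). \tag{9}
$$

**Step 6: the marked region cannot be found.** Let $\mathbb P_l$ be the law of the observations given $J_b=l$. Let $\mathbb P_0$ be their law when zone $b$ has no marked region, and put $\mathcal L_l=d\mathbb P_l/d\mathbb P_0$. For any $x$,

$$
\mathbb P(\hat m_b=J_b)\le\frac1K\sum_{l=1}^K\Big[e^x\,\mathbb P_0(\hat m_b=l)+\mathbb P_l(\ln\mathcal L_l>x)\Big]=\frac{e^x}K+\mathbb P_1(\ln\mathcal L_1>x). \tag{10}
$$

For $R=(b,1)$, the variable $\zeta=\ln(\chi_R/\chi'_R)$ has a density proportional to $\cosh(\zeta/2)^{-d}$. So, under $\mathbb P_1$,

$$
\ln\mathcal L_1=d\ln\frac{\cosh((\zeta+h_1)/2)}{\cosh(\zeta/2)}+\frac{(V-1)dh_2-(1-e^{-h_2})\chi''_R}2 .
$$

Since $\sqrt d\,\zeta$ converges in law to $\mathcal N(0,4)$, the central limit theorem shows that $\ln\mathcal L_1$ converges in law to $\mathcal N(\mathcal I,2\mathcal I)$, with

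$$
\mathcal I=\frac{h^2}8+\frac{h^2}{4(V-1)}=\frac{\kappa_V^2h^2}8 .
$$

Let $\eta'\in(0,1)$. Choose $h$ so that $\mathcal I=(1-\eta')\ln K$, and take $x=(1-\eta'/2)\ln K$. By Chebyshev's inequality, (10) is at most $K^{-\eta'/2}+8/(\eta'^2\ln K)+o(1)$. We fix $K$ large enough for this to be eventually smaller than $\eta'$.

Since $k\sqrt{d\ln K}\sim\sqrt{D\ln M}$, combining (6) and (9) and restoring the scale gives

$$
\sup_Pn\operatorname{Reg}(\hat m)\ge\big((1-\eta')^{3/2}-o(1)\big)\,\sigma_0^2\,\kappa_V\sqrt{8D\ln M}.
$$

It remains to take $\eta'$ small and $\sigma_0$ close to $\bar\sigma$. ∎

### B.3. Proof of Prop. 1

Use Steps 1–4 above with $J_b=1$, $v_R=1$ and $\tau_{(b,l)}=t+h\sqrt{2/d}\,\mathbf 1_{l=1}$.

The criterion is a sum over regions, so it is minimized zone by zone. By (3), (4) and Lemma 4, splitting region $R$ changes $n\operatorname{crit}_C$ by

$$
-F_R+\frac{2C}{(V-1)^2}F'_R+\text{a negligible term}.
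$$

Apply the central limit theorem in (8), after a common centering and division by $\sqrt{2d}$. The losses $\Delta_{(b,l)}$ converge in law to $Z_l-h\mathbf 1_{l=1}$. Jointly with them, $\hat m_b$ converges to

$$
\hat l=\arg\max_l\,\{qZ'_l+h\mathbf 1_{l=1}\}.
$$

Here $q\ge1$ depends only on $(C,V)$, and the $(Z_l,Z'_l)$ are independent standard Gaussian pairs with correlation $1/q$. The normalized variables in (8) have bounded second moments, so

$$
\frac{\mathbb E[\Delta_{(b,\hat m_b)}-\Delta_{(b,1)}]}{\sqrt{2d}}\longrightarrow h\,\mathbb P(\hat l\ne1)+\frac1q\,\mathbb EZ'_{\hat l}.
$$

Take $h=(1-\eta')q\sqrt{2\ln K}$. As $K\to\infty$, we have $\mathbb P(\hat l=1)\to0$ and

$$
\mathbb EZ'_{\hat l}\ge\mathbb E\max_lZ'_l-\sqrt{2\ln K}\;\mathbb P(\hat l=1)\sim\sqrt{2\ln K}.
$$

Since $q+1/q\ge2$, the limit above is at least $2(1-2\eta')\sqrt{2\ln K}$ for large $K$. Summing over zones and rescaling gives $\sup_P n\operatorname{Reg}\ge(1-2\eta'-o(1))\,4\sigma_0^2\sqrt{D\ln M}$, as required.

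All models have the same dimension. A penalty depending only on $D_m$ therefore selects the same model as $C=0$. ∎

### B.4. Proof of Thm. 2

**Step 1: only nearly optimal models matter.** Let $m_\star$ minimize $r_m$, and put

$$
\mathcal M'=\{m:\ r_m\le r_\star+n^\delta\sqrt D\}.
$$

Since $r_m\ge\sigma_{\min}^2D_m$, these models have $D_m\le LD$ and are kept by the algorithm. They also satisfy $r_m\le(1+o(1))\bar\sigma^2D$, so (Av) applies to them.

If $m\notin\mathcal M'$ and $D_m\le n^{2/3}$, then

$$
\sqrt{r_m}\le\sqrt{r_\star}+\sqrt{r_m-r_\star}\le Ln^{-\delta}(r_m-r_\star).
$$

By Lemma 5, both $n\ell(s,\hat s_m)$ and $n\operatorname{crit}_{V-1}(m)$ very likely exceed their values at $m_\star$ by $n^\delta\sqrt D/2$. Such models are then not the oracle. Their total probability of being drawn is at most $M\exp(-n^\delta/(L\ln n))$.

If $D_m>n^{2/3}$, the model is discarded, and we check that it is not the oracle. This is clear when one of its cells is empty. Otherwise $D_m\le n$, so $np_\lambda\ge c$ and $N_\lambda\prec np_\lambda$. Given the cell of each observation, the $S_\lambda^2/N_\lambda$ are independent and uniformly sub-exponential, with means at least $\sigma_{\min}^2$. Their sum is very likely at least $\sigma_{\min}^2D_m/2$. By (3), very likely $n\ell(s,\hat s_m)\ge n^{2/3-\delta}\gg D$.

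On $\mathcal M'$, define

$$
U_m=r_\star-r_m-Q_m,\qquad T_m=r_\star-r_m-G_m+Q_m-2W_m .
$$

We have $\|U\|_\infty\prec n^\delta\sqrt D$. The errors in Lemma 5 multiply the exponential weights by $1+O_\prec(n^{-20\delta})$. Therefore

$$
n\operatorname{Reg}(\hat m)=\mathbb E\max_mU_m-\mathbb E\langle w_\beta(T),U\rangle+o(\sqrt D). \tag{11}
$$

**Step 2: passing to Gaussian vectors.** Define $\tilde U,\tilde T$ in the same way from $(\tilde G,\tilde Q,\tilde W)$. We show that they may replace $U,T$ in (11).

For the maximum, use Lemma 6 with $\beta=(\ln n)^2/\sqrt D$, together with $0\le\Phi_\beta-\max\le\ln M/\beta$.

For the second term, let $\epsilon=D^{-1/8}$ and $\beta\le\bar\beta$. Taylor's formula gives

$$
\Big|\langle w_\beta(T),U\rangle-\frac{\Phi_\beta(T+\epsilon U)-\Phi_\beta(T)}\epsilon\Big|\le\epsilon\beta\|U\|_\infty^2\prec n^{2\delta}D^{3/8},
$$

and the same holds for $\tilde T,\tilde U$. By Lemma 6, the expectations of the two difference quotients differ by $O_\prec(D^{3/8})$. All these errors are negligible.

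**Step 3: covariances.** Let $\Sigma=\operatorname{Cov}(Q)$ and $\Sigma^G=\operatorname{Cov}(G)$. Since the kernels $\Psi_m$ are centered in each argument, $G$ is uncorrelated with $(Q,W)$. For the same reason, $\operatorname{Cov}(Q,W)=\omega_1\Sigma$ and $\operatorname{Cov}(W)=\omega_2\Sigma$. Here $\omega_p$ is the average of $\omega_{ii'}^p$ over $i\ne i'$, so $\omega_1\to0$ and $\omega_2\to1/(V-1)$.

By (Av),

$$
\Sigma_{mm}\le2\sum_\lambda\sigma_\lambda^4\le2\bar\sigma^2\sum_\lambda\sigma_\lambda^2,\qquad
\Sigma^G_{mm}\le n\,P\big[(s_m-s)^2\big((s_m-s)^2+4\sigma^2\big)\big]\le4\bar\sigma^2n\,\ell(s,s_m).
$$

Hence, for large $n$, the matrix

$$
\Gamma:=\operatorname{Cov}(\tilde T-\tilde U,\ \tilde T)=\Sigma^G+(2-6\omega_1+4\omega_2)\Sigma
$$

is positive semidefinite. Since $2-6\omega_1+4\omega_2\to2\kappa_V^2$,

$$
\bar\Gamma:=\max_m\Gamma_{mm}\le(4+o(1))\,\kappa_V^2\,\bar\sigma^4D .
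$$

Moreover, $\tilde T$ and $\tilde U$ have the same mean, and $\operatorname{Cov}\tilde T-\operatorname{Cov}\tilde U=\Sigma^G+4(\omega_2-\omega_1)\Sigma$ is positive semidefinite. So $\tilde T$ has the law of $\tilde U$ plus an independent centered vector. Jensen's inequality gives

$$
\mathbb E\max_m\tilde U_m\le\mathbb E\max_m\tilde T_m. \tag{12}
$$

**Step 4: averaging over the temperature.** For fixed $\beta$, write $w=w_\beta(\tilde T)$. The vector $\tilde T-\tilde U$ is centered, and Gaussian integration by parts yields

$$
\mathbb E\langle w,\tilde T-\tilde U\rangle=\beta\,\mathbb E\Big[\sum_mw_m\Gamma_{mm}-w^\top\Gamma w\Big]\le\beta\bar\Gamma. \tag{13}
$$

Next, $\beta\mapsto\langle w_\beta(\tilde T),\tilde T\rangle$ is the derivative of the convex function $\beta\mapsto\ln\sum_me^{\beta\tilde T_m}$. Its average over $[\bar\beta/\ln n,\bar\beta]$ is thus at least its average over $[0,\bar\beta]$, which is

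$$
\frac1{\bar\beta}\Big(\ln\sum_me^{\bar\beta\tilde T_m}-\ln\operatorname{Card}\mathcal M'\Big)\ge\max_m\tilde T_m-\frac{\ln M}{\bar\beta}. \tag{14}
$$

Finally, $\mathbb E\beta\sim\bar\beta/2$. Combining (11)–(14),

$$
n\operatorname{Reg}(\hat m)\le\frac{\ln M}{\bar\beta}+(1+o(1))\frac{\bar\beta\bar\Gamma}2+o(\sqrt D)\le\big(C_T^{-1}+C_T+o(1)\big)\,\kappa_V\bar\sigma^2\sqrt{2D\ln M}.\qquad∎
$$

### B.5. Expansions

*Proof of Lemma 4.* By (Ar) and Bernstein's inequality, $u_{\lambda j}\prec\sqrt{D_m/n}$. For each $j$, the variable $\sum_{\lambda\in\Lambda}\sigma_\lambda^2u_{\lambda j}$ has mean $O(D_m/n)$. Up to a constant, it is a sum of at most $n$ independent terms of size $O(D_m/n)$. Hence

$$
\sum_{\lambda\in\Lambda}\sigma_\lambda^2u_{\lambda j}\prec D_m/\sqrt n\le1+D_m^2/n. \tag{15}
$$

Condition on the cell of each observation. The $z_{\lambda j}$ are then independent and centered, with variances $\sigma_\lambda^2(1+u_{\lambda j})$. They are uniformly sub-Gaussian on the very likely event that all $|u_{\lambda j}|\le1/2$.

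By Bernstein's inequality, $\sum_\lambda z_\lambda^\top(H(u_\lambda)-H(0))z_\lambda$ is within $O_\prec(D_m/\sqrt n)$ of its conditional mean. This mean is $\sum_\lambda\sigma_\lambda^2\varphi(u_\lambda)$, where

$$
\varphi(u)=\sum_j\big(H(u)-H(0)\big)_{jj}(1+u_j).
$$

Expand $\varphi$ at $0$, where it vanishes. The linear part is controlled by (15), and the remainder is $O_\prec(D_m^2/n)$. This proves the first equality.

For the second, $\sum_\lambda z_\lambda^\top H(0)z_\lambda$ is within $O_\prec(\sqrt{D_m})$ of its conditional mean. By (15), that mean is $\operatorname{tr}H(0)\sum_\lambda\sigma_\lambda^2+O_\prec(1+D_m^2/n)$. We conclude with $1+D_m^2/n\le2\sqrt{D_m}$. ∎

*Proof of Lemma 5.* Let $Z=\sum_i\Psi_m(\xi_i,\xi_i)$. Summed over the cells, the forms (4) equal $Z+Q_m$, $Z+Q_m$ and $2(Z+W_m)$.

The terms of $Z$ are $O(D_m/n)$, so $Z=\sum_\lambda\sigma_\lambda^2+O_\prec(D_m/\sqrt n)$. Lemma 4 and (3) now give both expansions, as well as $Q_m,W_m\prec\sqrt{D_m}\le L\sqrt{r_m}$.

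Finally, $G_m$ is a centered sum of bounded independent terms, with variance at most $Ln\ell(s,s_m)$. Bernstein's inequality gives $G_m\prec\sqrt{r_m}$. ∎

### B.6. Gaussian approximation (proof of Lemma 6)

We apply Lindeberg's method to the smoothed maximum, as in Chatterjee [9], here along a martingale. Let $g_m$ be the centered version of $\gamma(s_m)-\gamma(s)$, and put

$$
\phi_{i,m}=a_1g_m+2\sum_{i'<i}(a_2+a_3\omega_{ii'})\Psi_m(\cdot,\xi_{i'}).
$$

Then $a_1G+a_2Q+a_3W=\sum_i\phi_i(\xi_i)$ is a sum of martingale differences. Their conditional covariances are $C_i(m,m')=P(\phi_{i,m}\phi_{i,m'})$. We first prove that

$$
\|\phi_{i,m}\|_\infty\prec1,\qquad\mathbb EC_i(m,m)\le LD/n,\qquad C_i(m,m')-\mathbb EC_i(m,m')\prec D^{3/4}/n. \tag{16}
$$

The first bound is Bernstein's inequality in each cell. The second follows from $\|g_m\|^2\le LD/n$ and $\|\Psi_m(\cdot,\xi)\|\le L\sqrt D/n$, where the norms are those of $L^2(P)$.

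For the third, write $\phi_{i,m}\pm\phi_{i,m'}=g+S$, where $g$ is deterministic and $S$ is a sum of independent centered elements of $L^2(P)$. The integral operator with kernel $\Psi_m$ has nonzero eigenvalues $\sigma_\lambda^2/n$. So Lemma 3 applies to $S$ with $b=L\sqrt D/n$ and $v=L/n$.

Since $\mathbb E\|S\|\le L\sqrt{D/n}$, the lemma gives $\|S\|-\mathbb E\|S\|\prec D^{1/4}/\sqrt n$. Hence $\|S\|^2-\mathbb E\|S\|^2\prec D^{3/4}/n$. Bernstein's inequality gives $\langle g,S\rangle\prec(\sqrt v+b)\|g\|\prec\sqrt D/n$. Polarization completes the proof of (16).

Let $\zeta_i\sim\mathcal N(0,\mathbb EC_i)$ be independent of each other and of the data. Their sum has the law of $a_1\tilde G+a_2\tilde Q+a_3\tilde W$. The difference to be bounded is

$$
\sum_{i=1}^n\mathbb E\big[\Phi_\beta(y_i+\phi_i(\xi_i))-\Phi_\beta(y_i+\zeta_i)\big],\qquad y_i=y+\sum_{i'<i}\phi_{i'}(\xi_{i'})+\sum_{i'>i}\zeta_{i'} .
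$$

With $w=w_\beta(y_i)$, Taylor's formula reads

$$
\Phi_\beta(y_i+x)=\Phi_\beta(y_i)+\langle w,x\rangle+\frac\beta2x^\top(\operatorname{diag}w-ww^\top)x+\operatorname{Rem}(x).
$$

Along the segment from $y_i$ to $y_i+x$, the third derivative is $\beta^2$ times a third central moment of $x$ under the current weights. These weights are at most $e^{2\beta\|x\|_\infty}w_m$. Therefore

$$
|\operatorname{Rem}(x)|\le L\beta^2\|x\|_\infty\min\Big(\|x\|_\infty^2,\ e^{2\beta\|x\|_\infty}\sum_mw_mx_m^2\Big).
$$

The first-order terms have mean zero. By (16), the second-order terms contribute at most

$$
\beta\sum_i\mathbb E\max_{m,m'}|C_i(m,m')-\mathbb EC_i(m,m')|\prec\beta D^{3/4}.
$$

Both increments satisfy $\|x\|_\infty\prec1$. Since $w$ does not depend on $\xi_i$ or $\zeta_i$, (16) also gives $\mathbb E\sum_mw_mx_m^2\prec D/n$. The remainders thus add up to $O_\prec(\beta^2D)$. As $\beta\prec D^{-1/2}$, the total is $O_\prec(D^{1/4})$. ∎
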